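# GREEDY SUPPRESSION OF ⌈π²k/4⌉ SITES MATCHES THE BEST k IN REVERSIBLE HAWKES NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An intervention in an epileptic network should bring pathological activity down to a required level while touching few sites. In a partially observed linear Hawkes network, local probes determine the benefit of every set of recorded targets, but finding the best set is NP-hard. Adding one best site at a time for $m$ steps is known to secure a fraction $1-e^{-m/k}$ of the benefit of the best $k$ sites, a fraction that never reaches one. We prove that in *reversible* networks, given exact responses, this rule secures the fraction $\sin^2\sqrt{m/k}$ until it catches up completely: $\lceil\pi^2k/4\rceil$ greedy sites do at least as well as any $k$ sites. Reversible means that, after rescaling the populations, effective coupling is symmetric and background drive equals the burden weights. The bound has no error term and does not depend on network size, hidden populations, doses, or distance to criticality. It gives a constant-factor algorithm for the smallest intervention that reaches a prescribed burden. Explicit networks show that the whole curve, including $\pi^2/4$, is exact for this rule. Without reversibility the rule admits no constant factor. For networks with positive drive and weights, we instead bound the remaining burden in terms of measurable asymmetry. The same law holds for the key-group problem on undirected networks and for forward selection in totally positive regression.

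## 1 INTRODUCTION

Epilepsy surgery aims to find the least tissue whose removal controls the disease (Lüders et al., 2006). This is a question about sets of sites. Benefits overlap when sites lie on common pathways, so a ranking of individual sites does not answer it.

Anonymous (2027) supplied the information that such a choice needs. In a stable linear Hawkes network, calibrated probe responses and baseline rates determine the stationary effect of suppressing any recorded sites. Their method, PULSE, selects one target by a score that corrects for recurrent returns. They also observed that the two best individual targets often fail to form the best pair. This leaves open how to turn the measurements into a small sufficient set.

The natural procedure is to suppress the best site, recompute the scores, and repeat. Let $S_m$ be the first $m$ sites chosen, and let $V$ denote the reduction in event burden. Submodularity gives $V(S_m)\ge(1-e^{-m/k})V(T)$ for every set $T$ of $k$ sites (Nemhauser et al., 1978). This bound allows a shortfall at every $m$. The shortfall is proportional to the burden removed, so near criticality it can far exceed the burden that $T$ leaves behind.

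We show that reversible networks obey a different law:

$$
V(S_m)\ \ge\ \sin^2\!\Big(\min\Big\{\sqrt{m/k},\ \tfrac{\pi}{2}\Big\}\Big)\,V(T). \tag{1}
$$

The factor equals one as soon as $m\ge\pi^2k/4\approx2.47k$. Reversible networks include every undirected network with a common background rate, when burden is total activity and any subset of populations is recorded. We make two contributions.

**Matching the best set with single-site decisions.** We prove Equation (1) for reversible networks with exactly known responses (Theorem 2). The greedy rule therefore reaches any attainable burden level with at most $\lceil\pi^2k^\star/4\rceil$ sites, where $k^\star$ is the minimum. The proof rests on a new inequality for greedy orthogonal projection when partial correlations are nonnegative (Theorem 1), which also applies to regression.

**Determining the limits of the guarantee.** We construct reversible networks that attain Equation (1) asymptotically along the whole curve (Theorem 4). Dropping reversibility or the return correction destroys every constant-factor guarantee on the number of sites for this rule (Proposition 1). For directed networks with positive drive and weights, a symmetrized rule matches the best $k$ sites up to an explicit factor in remaining burden (Theorem 3).

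## 2 RELATED WORK

**Key players and key groups.** At full suppression, the PULSE score has the form of the intercentrality of Ballester et al. (2006). Ballester et al. (2010) proved that choosing the best group is NP-hard and that greedy selection achieves $1-1/e$. Interdiction of Markov chains is a related directed problem (Gutfraind et al., 2009). For reaching a prescribed level, general submodular theory gives logarithmic factors (Wolsey, 1982). We know of no earlier absolute constant for that problem in undirected networks, and no earlier worst-case ratio above $1-1/e$ for large key groups.

**Greedy selection beyond $1-1/e$.** Better ratios hold under bounded curvature, but they revert to the generic ratio as curvature tends to one (Conforti & Cornuéjols, 1984). Reversible networks can have curvature one. Closest in spirit, Khanna & Lucier (2014) obtained $1-1/e+c$, for some $c>0$, for independent cascades on undirected graphs. Schoenebeck et al. (2020) showed that greedy selection has no such constant gain under linear thresholds. These results concern other objectives and do not show that greedy selection overtakes the optimum.

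**Subset selection in regression.** Forward selection achieves $1-1/e$ when there are no suppressor variables (Das & Kempe, 2008). Ma et al. (2013) proved the same ratio for surveying Gaussian random fields. Guarantees that use additional predictors depend on conditioning and accuracy (Natarajan, 1995) or assume restricted isometry (Zhang, 2011). For general designs, even large sparsity overheads are hard to achieve (Foster et al., 2015). We assume only sign conditions. Our proof charges a price per site, an idea borrowed from dual fitting for facility location (Jain et al., 2003).

## 3 MODEL AND JOINT INTERVENTIONS

We use the model of Anonymous (2027). A stationary linear Hawkes process (Hawkes, 1971) has recorded populations $O$, hidden populations $H$, and background rates $\mu\ge0$. Its integrated kernel matrix $\bar K\ge0$ has spectral radius below one, and $\bar K_{ij}$ is the effect of $j$ on $i$. Eliminating the hidden means gives $r=Kr+\beta$ for the recorded rates, where

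$$
K=\bar K_{OO}+\bar K_{OH}(I-\bar K_{HH})^{-1}\bar K_{HO},\qquad
\beta=\mu_O+\bar K_{OH}(I-\bar K_{HH})^{-1}\mu_H .
$$

The matrix $K$ is nonnegative with spectral radius below one. Calibrated probes measure $R=(I-K)^{-1}$. Throughout, $(R,r)$ is known exactly.

Each eligible site $j\in\mathcal J\subseteq O$ has a fixed dose $\eta_j\in(0,1]$. Suppressing $S\subseteq\mathcal J$ multiplies the intensity of each $j\in S$ by $1-\eta_j$. Let $D_S$ be the diagonal matrix of these multipliers, with ones outside $S$. The new rates are

$$
r^S=R^S\beta,\qquad R^S=(I-D_SK)^{-1}D_S\ \ge 0 . \tag{2}
$$

For weights $c\ge0$, the *burden* is $U(S)=c^\top r^S$ and the *benefit* is $V(S)=U(\varnothing)-U(S)$.

The **greedy rule** starts from $S_0=\varnothing$. At each step it adds an eligible site $j\notin S$ that maximizes

$$
V(S\cup\{j\})-V(S)=\frac{\eta_j\,r^S_j\,b^S_j}{1+\eta_j(d^S_j-1)},
\qquad b^S=(R^S)^\top c,\quad d^S_j=R^S_{jj}. \tag{3}
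$$

This is the PULSE score in the network already suppressed on $S$. Ties are broken arbitrarily, and $S_m=\mathcal J$ for $m\ge|\mathcal J|$. Each step is a rank-one update of the measured quantities (Appendix A).

**Assumption 1 (Reversibility).** *There is a positive diagonal matrix $W=\operatorname{diag}(w)$ such that $KW$ is symmetric and $\beta=Wc$.*

The assumption says that every propagation path contributes as much burden as the same path reversed. It can be checked from the measurements, since $K=I-R^{-1}$ and $\beta=R^{-1}r$.

For example, let $\bar K$ be symmetric and $\mu=\mu_0\mathbf 1$ with $\mu_0>0$. The total activity of all populations, hidden ones included, equals $c^\top r^S$ plus a constant, where

$$
c=\mathbf 1+\bar K_{OH}(I-\bar K_{HH})^{-1}\mathbf 1=\beta/\mu_0 .
$$

Assumption 1 then holds with $W=\mu_0I$, whatever the hidden part is. With full doses and no hidden populations, this is the undirected key-group problem.

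## 4 MATCHING THE BEST SET WITH SINGLE-SITE DECISIONS

We first express benefits as squared projections, and then bound greedy projection in general.

### 4.1 Benefits are squared projections

Let $(u_j)_{j\in\mathcal J}$ be linearly independent vectors in a Euclidean space, and let $y$ be another vector. Write $\Pi_S$ for the orthogonal projection onto the span of $\{u_j:j\in S\}$. Put $v^S=v-\Pi_Sv$ for any vector $v$ of this space, and $F(S)=\|\Pi_Sy\|^2$. Call the system **positive** if

$$
\langle u_i^S,u_j^S\rangle\ge0\quad\text{and}\quad\langle u_j^S,y\rangle\ge0
\qquad\text{for all }S\subseteq\mathcal J\text{ and }i,j\in\mathcal J. \tag{4}
$$

**Lemma 1 (Projection form).** *Under Assumption 1, there is a positive system with $F(S)=V(S)$ for every $S\subseteq\mathcal J$.*

Its Gram matrix is the symmetrized probe response plus a diagonal term for incomplete doses. Condition (4) holds because responses and rates stay nonnegative after suppression. Appendix A gives the proof.

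### 4.2 Greedy projection catches up with the optimum

**Theorem 1 (Sine law).** *In a positive system, let $S_m$ be obtained by adding, $m$ times, an index that increases $F$ the most. For all $k,m\ge1$ and every $T\subseteq\mathcal J$ with $|T|\le k$,*

$$
F(S_m)\ \ge\ \sin^2\!\big(\min\{\sqrt{m/k},\,\pi/2\}\big)\,F(T).
$$

The proof establishes a priced form of the statement. Let $\lambda>0$. Suppose that the first $\ell$ greedy gains are at least $\lambda$ and that no gain available at $S_\ell$ exceeds $\lambda$. Then, for every $T$ and every $\theta\in[0,\pi/2]$,

$$
F(S_\ell)-\lambda\ell\ \ge\ \sin^2\!\theta\;F(T)-\theta^2\lambda|T| . \tag{5}
$$

A greedy step can take value from a member of $T$ only if its direction is correlated with that member. The greedy directions are orthogonal, so Pythagoras' theorem limits these correlations over the whole run. Submodularity alone imposes no such limit. Appendix B follows each member of $T$ through the run and sums the resulting inequalities.

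Lemma 1 and Theorem 1 give the main result.

**Theorem 2 (Greedy suppression).** *Under Assumption 1, Equation (1) holds for all $k,m\ge1$ and every eligible $T$ with $|T|\le k$. In particular,*

$$
U\big(S_{\lceil\pi^2k/4\rceil}\big)\ \le\ \min_{T\subseteq\mathcal J,\ |T|\le k}U(T). \tag{6}
$$

*If $k^\star$ is the fewest eligible sites that bring the burden to a given level or below, the greedy rule does so within $\lceil\pi^2k^\star/4\rceil$ steps.*

The rule uses neither $k^\star$ nor the level, so one ordering of the sites serves all levels at once. It also certifies a lower bound. If the rule first reaches a level at step $m\ge1$, then every eligible set reaching that level has more than $4(m-1)/\pi^2$ sites.

**Table 1: Guaranteed fraction of the best $k$-site benefit after $m$ greedy steps.**

| $m/k$ | 0.5 | 1 | 1.5 | 2 | $\pi^2/4$ |
|---|---|---|---|---|---|
| Submodular bound | 0.393 | 0.632 | 0.777 | 0.865 | 0.915 |
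| Reversible networks | 0.422 | 0.708 | 0.885 | 0.976 | **1** |

Theorem 1 also applies to regression. A Gaussian vector is totally positive of order two exactly when its inverse covariance has nonpositive off-diagonal entries (Karlin & Rinott, 1983).

**Corollary 1 (Forward selection).** *Let $(Y,X_1,\dots,X_p)$ have a nonsingular covariance matrix whose inverse has nonpositive off-diagonal entries. After $\lceil\pi^2k/4\rceil$ steps, forward selection by explained variance linearly explains at least as much variance of $Y$ as any $k$ predictors. After $k$ steps it explains at least $\sin^2 1>0.708$ times as much.*

*Proof.* After regression on $X_S$, the residual covariance of the other variables is the inverse of a principal submatrix of the inverse covariance. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence (4) holds for the covariance inner product. ∎

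## 5 NETWORKS THAT ARE NOT REVERSIBLE

A directed network can be compared with a reversible one built from the same measurements. Assume that $\beta$ and $c$ are entrywise positive. Put $b=R^\top c$ and $w_j=r_j/b_j$. Let $L_s$ and $L_a$ be the symmetric and antisymmetric parts of $L=W^{-1}(I-K)$. Appendix C shows that $L_s$ is positive definite. Define

$$
\gamma=\big\|L_s^{-1/2}L_aL_s^{-1/2}\big\|_2,\qquad
\kappa=\frac{\max_j\beta_j/(w_jc_j)}{\min_j\beta_j/(w_jc_j)} .
$$

Here $\gamma$ measures asymmetry of coupling, and $\kappa$ measures mismatch between drive and weights.

**Theorem 3 (Asymmetry bound).** *Let $\beta,c>0$. Run the greedy rule on the network with coupling $K^\circ=\tfrac12(K+WK^\top W^{-1})$, drive $Wc$, weights $c$, and the original doses. Its sets $S_m^\circ$ satisfy, in the original network,*

$$
U\big(S^\circ_{\lceil\pi^2k/4\rceil}\big)\ \le\ \kappa\,(1+\gamma^2)\min_{T\subseteq\mathcal J,\ |T|\le k}U(T).
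$$

Both constants can be computed from $(R,r,c)$. Reversible networks have $\kappa=1$ and $\gamma=0$, which recovers Equation (6). The factor can be large in strongly directed networks.

## 6 WORST-CASE NETWORKS

Two sets of constructions show where the guarantee ends. Appendix D contains the proofs.

### 6.1 The sine law is exact

**Theorem 4 (Tightness).** *Fix a rational $t\in(0,\pi^2/4)$, a common dose $\eta\in(0,1]$, and $\epsilon>0$. For every sufficiently large $k$ with $m=tk$ an integer, there is a fully recorded network with symmetric $K$, $\beta=c$, and all sites eligible, in which the first $m$ greedy steps have no ties and some $k$-set $T$ satisfies*

$$
V(T)>0,\qquad V(S_m)\le(\sin^2\!\sqrt t+\epsilon)\,V(T).
$$

The network is bipartite, with $k$ hubs and $m$ decoys. At every step one decoy narrowly outscores all hubs. Since $\sin^2\sqrt t<1$ for $t<\pi^2/4$, the constant in Equation (6) cannot be lowered.

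### 6.2 Reversibility and the return correction are needed

**Proposition 1.** *For every $m$ and each case below, there is a network with full doses in which at most two sites remove all burden, while the first $m$ selected sites leave positive burden:*

1. *the greedy rule in a feedforward network;*
2. *the greedy rule with symmetric $K$ but $\beta$ not proportional to $c$;*
3. *selection by the uncorrected score $r_j^Sb_j^S$ in a reversible network.*

## 7 DISCUSSION AND CONCLUSION

In a reversible network, repeated single-site decisions find an intervention whose size is within an absolute constant of the minimum. The hidden network need not be reconstructed, and the guarantee does not weaken near criticality. The return correction is essential: without it, the number of sites needed has no bound in terms of the minimum.

The results concern mean burden in a linear model, with exact responses and equal site costs. They make no claim about clinical seizure outcomes. Reversibility is a substantial restriction. The benchmark networks of Anonymous (2027) are directed, so they fall under Theorem 3 and not Theorem 2. The constant $\pi^2/4$ is optimal for the greedy rule, but another efficient algorithm may do better. Unequal site costs and the allocation of a finite probe budget across greedy steps remain open.

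## AI USE STATEMENT

An AI model produced the results and the text. No numerical experiments or machine-checked proofs were run.

## A FROM SUPPRESSION TO PROJECTION

### A.1 The joint-suppression formula

We rederive the formula of Anonymous (2027) in the form needed here. Put $\nu_j=1/\eta_j-1$ and $N=\operatorname{diag}(\nu)$, with $\nu_j=0$ outside $\mathcal J$. The vector $\zeta=(I-D_S)(Kr^S+\beta)$ is supported on $S$. The equation $r^S=D_S(Kr^S+\beta)$ gives

$$
r^S=r-R_{:S}\,\zeta_S,\qquad (r^S)_S=N_{SS}\,\zeta_S .
$$

Hence $(R+N)_{SS}\,\zeta_S=r_S$. These identities hold for every real vector $\beta$, and $r=R\beta$ is then arbitrary. So $(R+N)_{SS}$ is invertible, and

$$
R^S=R-R_{:S}\big[(R+N)_{SS}\big]^{-1}R_{S:},\qquad
V(S)=b_S^\top\big[(R+N)_{SS}\big]^{-1}r_S, \tag{7}
$$

where $b=R^\top c$. The suppressed network $(D_SK,D_S\beta)$ has resolvent $(I-D_SK)^{-1}$, whose columns outside $S$ agree with those of $R^S$. Applying the single-site case of (7) to this network gives Equation (3) and the update

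$$
R^{S\cup\{j\}}=R^S-\frac{R^S_{:j}R^S_{j:}}{R^S_{jj}+\nu_j}.
$$

### A.2 Proof of Lemma 1

The matrix $W^{-1/2}KW^{1/2}$ is symmetric with spectral radius below one. Therefore $RW$ and $\Sigma=(R+N)W$ are symmetric and positive definite. Moreover,

$$
Wb=(RW)^\top c=RWc=r .
$$

Choose linearly independent vectors $u_j$ with Gram matrix $\Sigma$, and choose $y$ with $\langle u_j,y\rangle=r_j$. By (7),

$$
V(S)=r_S^\top(\Sigma_{SS})^{-1}r_S=\|\Pi_Sy\|^2 .
$$

For $i,j\notin S$, the Schur complement formula and (7) give

$$
\langle u_i^S,u_j^S\rangle=(R^S_{ij}+N_{ij})\,w_j,\qquad \langle u_j^S,y\rangle=r_j^S .
$$

Both are nonnegative by (2). For $j\in S$ we have $u_j^S=0$. This proves (4). ∎

## B PROOF OF THE SINE LAW

### B.1 Three scalar inequalities

For $\theta\in[0,\pi/2]$ and $z\ge1$, define

$$
G_\theta(z)=\theta+\sqrt{z^2-1}-\arccos(1/z).
$$

Thus $G_\theta(1)=\theta$. If $\sin\alpha=1/z$ with $\alpha\in(0,\pi/2]$, then $G_{\pi/2}(z)=\alpha+\cot\alpha$.

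**Lemma 2.** *For $\theta\in[0,\pi/2]$ and $z\ge1$:*

*(a) $G_\theta(z)\ge z\sin\theta$.*

*(b) $G_\theta(z)^2\le z^2-1+\theta^2$.*

*(c) Let $0<s\le n$, $a\ge1$, and $x\ge0$. Put $n'=n+ax$ and $s'=\sqrt{s^2+x^2}$, and suppose $n'\le as'$. Then $n'\ge s'$ and*

$$
s'\,G_\theta(n'/s')\ \le\ s\,G_\theta(n/s)+x\sqrt{a^2-1}.
$$

*Proof.* (a) The concave function $\theta\mapsto z\sin\theta-\theta$ is maximal at $\cos\theta=1/z$. Its value there is $\sqrt{z^2-1}-\arccos(1/z)$.

(b) By (a), $G_0(z)\ge0$. So $G_\theta^2-\theta^2=G_0^2+2\theta G_0$ is nondecreasing in $\theta$, and it suffices to take $\theta=\pi/2$. Then

$$
G_{\pi/2}(z)^2-(z^2-1)=\alpha^2+2\alpha\cot\alpha .
$$

The right side has derivative $2\cot\alpha\,(1-\alpha\cot\alpha)\ge0$ and equals $\pi^2/4$ at $\alpha=\pi/2$.

(c) We have $n'\ge s+x\ge s'$. Since $s'\ge s$, it again suffices to take $\theta=\pi/2$. For $0\le q\le s$, put

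$$
\mathcal I(s,q)=\int_0^q\frac{d\xi}{1+\sqrt{1-\xi^2/s^2}} .
$$

If $\sin\alpha=s/n$, a sine substitution gives $\mathcal I(s,s^2/n)=s(\alpha-\tan(\alpha/2))$. Because $\tan(\alpha/2)=1/\sin\alpha-\cot\alpha$,

$$
s\,G_{\pi/2}(n/s)=n+\mathcal I(s,s^2/n). \tag{8}
$$

Set $q=s^2/n$ and $q'=s'^2/n'$. Squaring $n'\le as'$ gives $n^2+2anx\le a^2s^2$, which is $nn'\le a(as^2-nx)$. Therefore

$$
q-q'=\frac{x\,(as^2-nx)}{nn'}\ \ge\ \frac xa .
$$

The integrand of $\mathcal I$ decreases in $s$ and increases in $\xi$. Also $q'/s'=s'/n'\ge1/a$. Hence

$$
\mathcal I(s,q)-\mathcal I(s',q')\ \ge\ \mathcal I(s',q)-\mathcal I(s',q')\ \ge\ \frac{x/a}{1+\sqrt{1-a^{-2}}}
=x\big(a-\sqrt{a^2-1}\big).
$$

Combining this with (8) and $n'-n=ax$ proves (c). ∎

### B.2 Following one comparison vector

For $P,x\ge0$, define

$$
\psi_P(x)=2Px+(x-P)_+^2=x^2+P^2-(P-x)_+^2 .
$$

This function is nondecreasing in $P$, convex in $x$, and zero at $x=0$. In particular, it is superadditive in $x$. It also satisfies

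$$
\max\{x^2,\,2Px\}\ \le\ \psi_P(x)\ \le\ x^2+P^2. \tag{9}
$$

**Lemma 3.** *Let $a_1,\dots,a_\ell\ge1$ and $P_i=\sqrt{a_i^2-1}$. Suppose that nonnegative numbers $x_i,n_i,s_i$ satisfy $n_\ell\le s_\ell$ and, for $1\le i\le\ell$,*

$$
n_{i-1}=n_i+a_ix_i,\qquad s_{i-1}^2=s_i^2+x_i^2,\qquad n_{i-1}\le a_is_{i-1}.
$$

*Then, for every $\theta\in[0,\pi/2]$,*

$$
2n_0\sin\theta-\theta^2\ \le\ s_\ell^2+\sum_{i=1}^{\ell}\psi_{P_i}(x_i). \tag{10}
$$

*Proof.* Put $C_i=s_\ell^2+\sum_{l>i}\psi_{P_l}(x_l)$. By (9), $C_i\ge s_i^2$. We prove by downward induction that

$$
n_i>s_i\quad\Longrightarrow\quad C_i\ge2s_i\,G_\theta(n_i/s_i)-\theta^2 . \tag{11}
$$

The premise fails at $i=\ell$. For $i<\ell$ it forces $s_i>0$, because $n_i\le a_{i+1}s_i$.

Assume (11) at $i$. Abbreviate $(n_i,s_i,a_i,P_i,x_i)$ to $(n,s,a,P,x)$ and $(n_{i-1},s_{i-1})$ to $(n',s')$. Suppose $n'>s'$.

If $n>s$, then (11) at $i-1$ follows from Lemma 2(c) and $\psi_P(x)\ge2Px$.

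Now let $n\le s$. Put $z=n'/s'\in(1,a]$, $Q=\sqrt{z^2-1}\le P$, and $G=G_\theta(z)\ge0$. Since $C_{i-1}\ge s^2+\psi_P(x)$, it suffices to show that

$$
E:=2s'G-s^2-\psi_P(x)\ \le\ \theta^2 .
$$

Define

$$
x_*=\frac{s(z^2-1)}{2z},\qquad s_*=\sqrt{s^2+x_*^2}=\frac{s(z^2+1)}{2z},
$$

so that $s+zx_*=zs_*$. Lemma 2(c), applied with $(n,s,a,x)$ replaced by $(s,s,z,x_*)$, gives

$$
s_*\,G_\vartheta(z)\le s\vartheta+Qx_*\qquad\text{for all }\vartheta\in[0,\pi/2]. \tag{12}
$$

When $s=0$, both sides of (12) vanish. Three cases cover all values of $x$.

*Case 1: $x\ge Q$.* Here $\psi_P(x)\ge\psi_Q(x)=x^2+Q^2$. By Lemma 2(b),

$$
E\le2s'G-s'^2-Q^2\le G^2-Q^2\le\theta^2 .
$$

*Case 2: $x_*\le x<Q$.* Since $\psi_P(x)\ge2Qx$, we have $E\le h(x)$ for the convex function

$$
h(\xi)=2G\sqrt{s^2+\xi^2}-s^2-2Q\xi .
$$

As in Case 1, $h(Q)\le G^2-Q^2\le\theta^2$. By (12), $h(x_*)\le2s\theta-s^2\le\theta^2$. Convexity gives $h(x)\le\theta^2$.

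*Case 3: $x<x_*$.* Put $B=G_{\pi/2}(z)-z$, which is nonnegative by Lemma 2(a). We have $zs'=n+ax\le s+ax$. Also $a-P\le z-Q$, because $a-\sqrt{a^2-1}$ decreases in $a$. Using $s'\le s_*$ and then (12),

$$
\begin{aligned}
s'G_{\pi/2}(z)-Px&\le Bs'+s+(z-Q)x\\
&\le Bs_*+s+(z-Q)x_*\\
&=s_*G_{\pi/2}(z)-Qx_*\ \le\ s\pi/2 .
\end{aligned}
$$

Since $s'\ge s$, it follows that $s'G-Px\le s\theta$. Thus $E\le2s\theta-s^2\le\theta^2$.

This proves (11). If $n_0>s_0$, then (10) follows from (11) and Lemma 2(a). If $n_0\le s_0$, then

$$
C_0\ge s_0^2\ge2s_0\theta-\theta^2\ge2n_0\sin\theta-\theta^2. \qquad\blacksquare
$$

### B.3 Proof of Equation (5)

Rescale $y$ so that $\lambda=1$. The gain from adding $j\notin S$ is $\langle u_j^S,y\rangle^2/\|u_j^S\|^2$. Let $j_i$ be the index chosen at step $i$, and let $e_i$ be the unit vector along $u_{j_i}^{S_{i-1}}$. The $e_i$ are orthonormal. By (4) and the hypothesis on the gains, $a_i=\langle e_i,y\rangle\ge1$ for $i\le\ell$. Moreover $F(S_\ell)=\sum_{i\le\ell}a_i^2$.

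Write $\Pi_Ty=\sum_{o\in T}\omega_ou_o$. Taking the inner product with $u_o^{T\setminus\{o\}}$ shows that

$$
\omega_o=\frac{\langle u_o^{T\setminus\{o\}},y\rangle}{\|u_o^{T\setminus\{o\}}\|^2}\ \ge0 .
$$

Put $v_o=\sin\theta\,\omega_ou_o$ and $v=\sum_ov_o=\sin\theta\,\Pi_Ty$. For each $o\in T$, define

$$
x_{o,i}=\langle v_o,e_i\rangle,\qquad n_{o,i}=\langle v_o^{S_i},y\rangle,\qquad s_{o,i}=\|v_o^{S_i}\| .
$$

These numbers are nonnegative by (4), and they satisfy the hypotheses of Lemma 3:

- The two recurrences follow from the orthogonal decomposition $v_o^{S_{i-1}}=v_o^{S_i}+x_{o,i}e_i$.
- The greedy choice gives $n_{o,i-1}\le a_is_{o,i-1}$. Both sides vanish if $o$ has already been chosen.
- No gain at $S_\ell$ exceeds one, so $n_{o,\ell}\le s_{o,\ell}$.

Sum (10) over $o\in T$. On the left, $\sum_on_{o,0}=\langle v,y\rangle=\sin\theta\,F(T)$. On the right, (4) gives $\sum_os_{o,\ell}^2\le\|v^{S_\ell}\|^2$. Superadditivity and (9) give

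$$
\sum_o\psi_{P_i}(x_{o,i})\le\psi_{P_i}(\langle v,e_i\rangle)\le\langle v,e_i\rangle^2+a_i^2-1 .
$$

By Pythagoras' theorem,

$$
2\sin^2\!\theta\,F(T)-\theta^2|T|\ \le\ \|v\|^2+\sum_{i\le\ell}(a_i^2-1)
=\sin^2\!\theta\,F(T)+F(S_\ell)-\ell .
$$

This is Equation (5). ∎

### B.4 Proof of Theorem 1

If $m\ge|\mathcal J|$, then $F(S_m)=F(\mathcal J)\ge F(T)$. Otherwise, let $\lambda$ be the smallest of the first $m$ greedy gains, attained at step $\ell+1$.

If $\lambda=0$, then $y^{S_\ell}$ is orthogonal to every $u_j$. So $F(S_m)\ge F(S_\ell)=F(\mathcal J)\ge F(T)$.

If $\lambda>0$, Equation (5) applies at $S_\ell$. Every later gain up to step $m$ is at least $\lambda$, so

$$
F(S_m)-\lambda m\ \ge\ F(S_\ell)-\lambda\ell\ \ge\ \sin^2\!\theta\,F(T)-\theta^2\lambda k .
$$

Take $\theta=\min\{\sqrt{m/k},\pi/2\}$. Then $\theta^2k\le m$, and the theorem follows. ∎

## C PROOF OF THEOREM 3

We have $Lr=W^{-1}\beta>0$ and $L^\top r=(I-K^\top)b=c>0$, so $L_sr>0$. The off-diagonal entries of $L_s$ are nonpositive. Thus $\operatorname{diag}(r)L_s\operatorname{diag}(r)$ is strictly diagonally dominant with positive diagonal, and $L_s$ is positive definite.

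The matrix $K^\circ=I-WL_s$ is nonnegative and similar to $I-W^{1/2}L_sW^{1/2}$, whose eigenvalues are below one. By the Perron–Frobenius theorem, its spectral radius is below one. Also $K^\circ W$ is symmetric, so the comparison network satisfies Assumption 1. Write $U^\circ$ for its burden.

Fix $S$ and suppose first that all doses are below one. Put

$$
M=L_s+W^{-1}(D_S^{-1}-I)\ \succeq\ L_s .
$$

Then $R^SW=(M+L_a)^{-1}$ and $U^\circ(S)=c^\top M^{-1}c$. The matrix $B=M^{-1/2}L_aM^{-1/2}$ is antisymmetric. Its norm is at most $\gamma$, because $\|L_s^{1/2}M^{-1/2}\|_2\le1$. The symmetric part of $(I+B)^{-1}$ is $(I+B^\top B)^{-1}$. Therefore

$$
\frac{U^\circ(S)}{1+\gamma^2}\ \le\ c^\top R^SWc\ \le\ U^\circ(S).
$$

By continuity, this also holds when some doses equal one.

Let $\kappa_-$ and $\kappa_+$ be the smallest and largest values of $\beta_j/(w_jc_j)$. Since $R^S\ge0$, the burden $U(S)=c^\top R^S\beta$ lies between $\kappa_-c^\top R^SWc$ and $\kappa_+c^\top R^SWc$. For $m=\lceil\pi^2k/4\rceil$ and $|T|\le k$, Theorem 2 now gives

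$$
U(S_m^\circ)\le\kappa_+U^\circ(S^\circ_m)\le\kappa_+U^\circ(T)\le\frac{\kappa_+}{\kappa_-}(1+\gamma^2)\,U(T). \qquad\blacksquare
$$

## D CONSTRUCTING THE WORST-CASE NETWORKS

### D.1 Proof of Theorem 4

**Parameters.** Put $\theta=\sqrt t<\pi/2$ and

$$
\tau(s)=\frac1\theta\tan\frac{t-s}{\theta}\qquad(0\le s\le t).
$$

Let $\tau_l=\tau((l-1)/k)>0$ for $1\le l\le m$, and take $k>\tau(0)$. Define

$$
J=1+\frac1k\sum_{l=1}^m\tau_l^2,\qquad
J_i=\frac{J}{1+\frac1k\sum_{l>i}\tau_l^2},\qquad
n_i=\prod_{l\le i}\Big(1-\frac{\tau_l}{k}\Big),\qquad A=\sqrt{J/k}.
$$

Then $1=J_0<\dots<J_m=J$ and $1=n_0>\dots>n_m>0$. Put

$$
\varepsilon_l=\sqrt{J_l-J_{l-1}}=\tau_l\sqrt{\frac{J_lJ_{l-1}}{kJ}},\qquad
g_l=n_{l-1}\Big(A\sqrt{J_l/J_{l-1}}-\varepsilon_l\Big).
$$

The number $g_l$ has the sign of $J/J_{l-1}-\tau_l$. Since $\tau$ decreases, with $s=(l-1)/k$ we have

$$
\frac{J}{J_{l-1}}\ \ge\ 1+\int_s^t\tau(\xi)^2\,d\xi=1+\tau(s)-\frac{t-s}{\theta^2}\ \ge\ \tau_l .
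$$

So $g_l\ge0$. Substitution gives $g_l\varepsilon_l=J_{l-1}n_{l-1}-J_ln_l$, and hence

$$
1-\sum_{l\le i}g_l\varepsilon_l=J_in_i . \tag{13}
$$

**The network.** Take $k$ hubs $o$ and $m$ decoys $l$, with

$$
K_{ol}=K_{lo}=\frac{\varepsilon_l}{\sqrt{kJ}},\qquad \beta_o=c_o=An_m,\qquad\beta_l=c_l=g_l ,
$$

and no other edges. The spectral radius is $\sqrt{1-1/J}<1$. We first use full doses.

Let $X$ be a centered Gaussian vector with covariance $R$, and put $Y=c^\top X$. By Appendix A.2, $V(S)$ is the variance of $Y$ explained by $X_S$. Set

$$
Z=\frac{1}{\sqrt{kJ}}\sum_oX_o,\qquad\xi_l=X_l-\varepsilon_lZ,\qquad X_o^\perp=X_o-AZ .
$$

Then $\sum_oX_o^\perp=0$ and

$$
X^\top(I-K)X=Z^2+\sum_l\xi_l^2+\sum_o(X_o^\perp)^2 .
$$

So $Z,\xi_1,\dots,\xi_m$ are independent standard normal variables. They are independent of the $X_o^\perp$, each of which has variance $1-1/k$. By (13),

$$
Y=Z+\sum_lg_l\xi_l .
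$$

The set $T$ of hubs therefore has $V(T)=1$.

**The greedy run.** Condition on decoys $1,\dots,i$, where $i<m$. The conditional variance of $Z$ is $1/J_i$. By (13), $Y$ equals $J_in_iZ+\sum_{l>i}g_l\xi_l$ plus a combination of the conditioned variables. The square root of the gain of a hub is thus

$$
\frac{An_i}{\sqrt{A^2/J_i+1-1/k}}\ <\ An_i ,
$$

because $A^2/J_i>1/k$. The square root of the gain of decoy $l>i$ is

$$
n_i\cdot\frac{g_l/n_i+\varepsilon_l}{\sqrt{1+\varepsilon_l^2/J_i}} .
$$

For fixed $l$, the fraction is strictly increasing in $i$. It equals $A$ at $i=l-1$, by the definition of $g_l$. So decoy $i+1$ is the unique greedy choice, and its gain is $A^2n_i^2$. It follows that

$$
V(S_m)=J\cdot\frac1k\sum_{i=0}^{m-1}n_i^2 .
$$

As $k\to\infty$, we have $J\to1+\int_0^t\tau^2=\tan\theta/\theta$. Uniformly in $s\in[0,t]$,

$$
n_{\lfloor sk\rfloor}\to\exp\Big(-\int_0^s\tau\Big)=\frac{\cos\theta}{\cos((t-s)/\theta)} .
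$$

The square of this limit integrates over $[0,t]$ to $\theta\sin\theta\cos\theta$. Hence $V(S_m)\to\sin^2\theta$.

**Incomplete doses.** Fix a large $k$. Replace $K$ by $(1-\delta)I+\delta K$, and multiply both $\beta$ and $c$ by $\sqrt\delta$. In terms of the original $R$ and $r$, Equation (7) gives the benefit

$$
r_S^\top\big[(R+\delta N)_{SS}\big]^{-1}r_S .
$$

As $\delta\to0$, this tends to the full-dose benefit for every $S$. All greedy comparisons were strict, so the same choices are made for small $\delta$. ∎

### D.2 Proof of Proposition 1

**Cases 1 and 2.** Take two hubs with $\beta=1$ and $c=0$, and decoys $l=1,\dots,m+1$ with $\beta=0$ and $c=1$. Set $K_{lo}=\delta2^{-l}$ for each hub $o$. Set $K_{ol}=0$ in case 1 and $K_{ol}=K_{lo}$ in case 2. Suppressing both hubs removes all burden.

Suppose decoys $1,\dots,i-1$ have been suppressed. Up to $O(\delta^2)$, decoy $l\ge i$ has gain $2\delta\,2^{-l}$, while each hub has gain $\delta(2\cdot2^{-i}-2^{-m-1})$. For small $\delta$, the rule therefore takes decoys $1,\dots,m$ in order. Decoy $m+1$ still has a positive rate.

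**Case 3.** Take one hub $o$ with $\beta=c=1$, and $m$ decoys with $\beta=c=0$. For $0<\delta<1/(2m)$, set

$$
K_{lo}=\delta,\qquad K_{ll}=1-\delta,\qquad K_{ol}=\frac1{2m}.
$$

This matrix is irreducible, its row sums are at most one, and the hub's row sum is $1/2$. So it is stable. Assumption 1 holds with $w_o=1$ and $w_l=2m\delta<1$.

While the hub is unsuppressed, every unsuppressed decoy has the same rate as the hub. Since $r_j^Sb_j^S=(r_j^S)^2/w_j$, the uncorrected score takes all $m$ decoys first. This leaves burden one, whereas suppressing the hub alone leaves none. ∎
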